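# Box Constraints as a Minimax Optimal Regularizer for Strongly Blurred Black-and-White Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study box-constrained deblurring of black-and-white images on the two-dimensional torus, observed in white noise of level $\varepsilon$. Suppose that the transfer function of the blur has modulus comparable to $(1+|k|)^{-a}$, and that the edges are of class $C^s$ with $1<s<a-\frac12$. We prove that least squares over the box $0\le u\le1$ has expected $L^1$ error $O(\varepsilon^{s/(s+a)})$, which is the minimax rate. No penalty, stopping rule, or knowledge of $s$ or $\varepsilon$ is needed. Transversal corners are allowed if also $s<2+\frac1{a-1}$. The same estimator attains the minimax rate for Gaussian blur, for all $s>1$ without corners and for $1<s\le2$ with corners. For $a>\frac32$ we construct confidence sets that are valid for all images in the box and whose diameter adapts to $s$, up to a logarithm, below a threshold that we show is sharp. Finally, for $a\ge3$ and any polygon, unconstrained isotropic total variation deblurring has, with high probability, a polynomially larger $L^1$ error for every value of its parameter.

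## 1 Introduction

This paper concerns the accuracy of the constrained deblurring model

$$\min_{0\le u\le 1}\ \|\mathcal Au-b\|^2+2\lambda\,\mathrm{TV}(u), \tag{1.1}$$

where $\mathcal A$ is a blurring operator, $b$ is the noisy observation, and TV is the total variation regularizer of [13]. Beck and Teboulle [1] developed the monotone accelerated method MFISTA for this problem. Their last experiment restores a black-and-white text image, and imposing the box raises the PSNR from 18.06 dB to 20.27 dB. We ask how much the box can gain, and whether any other method could do better.

For a range of blurs and edge regularities, the answer is that the box alone gives the best possible rate. One can take $\lambda=0$ and solve (1.1) to completion, even though the problem is ill-posed and the box imposes no smoothness.

The minimax theory of edge recovery is classical [8]. For indirect data, Candès and Donoho [2] obtained a nearly optimal rate for $C^2$ edges in tomography by curvelet thresholding, and Goldenshluger and Zeevi [6] treated blurred convex sets. These estimators are designed for a given class of edges. TV-based estimators are nearly minimax over functions of bounded variation [4], but the resulting $L^1$ rate, $\varepsilon^{1/(a+2)}$, does not reflect the smoothness of the edges. The finer geometric results for TV in [3] require a source condition.

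The closest earlier work on box constraints uses an exact *dual certificate*: a function in the range of $\mathcal A^*$ that is positive on the shape and negative outside it. Mao [11] derived exact recovery from such certificates. Putinar [12] proved Hölder stability of the moment problem at sets defined by one polynomial inequality. Related error bounds are known in bang-bang control [16]. That sign constraints can replace a penalty is also known in sparse regression [14].

There are two obstacles to using these ideas here. Rough edges and corners need not have a nondegenerate exact certificate. Moreover, an unpenalized estimator is free to fit white noise in every part of the image. We use approximate certificates, in the spirit of approximate source conditions [7], built by a Whitney-type localization [15]. We then dominate most of the noise by a second, random certificate. At resolution $1/m$, this leaves an effective dimension of order $m$ in place of $m^2$.

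### Contributions

First, we prove that box-constrained least squares attains the minimax rate, with no logarithmic loss, simultaneously over the following ranges (Theorems 4.1 and 5.1). To our knowledge, no such result was known for (1.1).

| Blur | Rate | Smooth edges | Edges with transversal corners |
|---|---|---|---|
| order $a$ | $\varepsilon^{s/(s+a)}$ | $1<s<a-\frac12$ | $1<s<\min\{a-\frac12,\,2+\frac1{a-1}\}$ |
| Gaussian | $(\log\frac1\varepsilon)^{-s/2}$ | $s>1$ | $1<s\le2$ |

Second, for blur of order $a>\frac32$, the data can certify the rate $\varepsilon^{s/(s+a)}$ up to a logarithm (Theorem 4.2). Our confidence set is valid for every gray-level image in the box. Its diameter adapts for $1<s<a$, with corners allowed if also $s<\frac{2a}{a-1}$. Neither threshold can be raised. Adaptive confidence statements often do not exist under smoothness assumptions alone [9]. Here the box plays the role that monotonicity and convexity play in [5].

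Third, for $a\ge3$ we prove that removing the box from the isotropic model worsens the exponent of the $L^1$ error on every polygon, even if $\lambda$ is chosen by an oracle (Section 6).

Throughout, the blur is known and periodic, and its transfer function has no zeros. The truncated kernel used in [1] is not covered.

### Outline of the paper

Section 2 describes the model, and Section 3 constructs the certificates. Sections 4 and 5 treat finite-order and Gaussian blur. Section 6 treats the unconstrained model. The information-theoretic lower bounds are proved in the appendix.

**Notations** Images are functions on $\mathbb T=\mathbb R^2/\mathbb Z^2$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|U|$ for the area of $U$. The class $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters, such as the blur, the image class and the order of a derivative.

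## 2 The Constrained Deblurring Model

### 2.1 The image classes

Let $s>1$ and $M\ge1$. A set $E\subset\mathbb T$ belongs to $\mathcal P^s(M)$ if membership of $x$ in $E$ is determined by the signs of $g_1(x),\dots,g_q(x)$, where $q\le M$, $\|g_i\|_{C^s}\le M$, and, for distinct $i,j,l$,

$$|g_i|+|\nabla g_i|\ge\tfrac1M,\qquad |g_i|+|g_j|+|\det(\nabla g_i,\nabla g_j)|\ge\tfrac1M,\qquad |g_i|+|g_j|+|g_l|\ge\tfrac1M. \tag{2.1}$$

Thus $E$ is a Boolean combination of $C^s$ domains in general position. The subclass with $q=1$, whose members have no corners, is denoted by $\mathcal S^s(M)$.

Every simple polygon in $(0,1)^2$ belongs to $\mathcal P^s(M)$ for each $s$ and some $M$. To see this, prolong each side to a thin smooth closed curve, and cover the polygon by small generic discs in each of which it is determined by at most two of these curves.

### 2.2 Blur, noise and estimators

The operator $\mathcal A$ is convolution with a real kernel $K$. It has *order $a$*, where always $a>\frac32$, if $|\hat K(k)|\asymp(1+|k|)^{-a}$ on $\mathbb Z^2$. It is *Gaussian* if $\hat K(k)=e^{-\tau|k|^2}$ for some $\tau>0$. We observe

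$$b=\mathcal Au_0+\varepsilon W,\qquad u_0\in B:=\{u:0\le u\le1\},\qquad 0<\varepsilon\le\tfrac12,$$

where $W$ is Gaussian white noise. Unless stated otherwise, $u_0=1_E$.

The field $G=\mathcal A^*W$ lies in $L^2$ almost surely, although $W$ does not. We therefore drop the constant $\|b\|^2$ from (1.1) and use the objective

$$F_\lambda(u)=\|\mathcal Au\|^2-2\langle\mathcal A^*b,u\rangle+2\lambda\,\mathrm{TV}(u).$$

With $h=1_E-u$ we have

$$F_0(u)-F_0(1_E)=\|\mathcal Ah\|^2+2\varepsilon\langle G,h\rangle. \tag{2.2}$$

Put $e=2\cdot1_E-1$. The box enters the analysis through the relation

$$eh=|h|\le1\qquad(u\in B). \tag{2.3}$$

Call a measurable estimator $\hat u\in B$ *admissible* if, uniformly over the image class,

$$\mathbb E\big(F_0(\hat u)-F_0(1_E)\big)_+\lesssim\varepsilon^2. \tag{2.4}$$

Since $\mathrm{TV}(1_E)\lesssim1$, a minimizer of $F_\lambda$ over $B$ is admissible whenever $0\le\lambda\le\varepsilon^2$. This holds for both isotropic and anisotropic TV.

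**Remark 2.1.** Apply MFISTA to $F_0$ over the images in $B$ that are constant on the pixels of an $N\times N$ grid. Its proximal step is a clipping, so there are no inner iterations. By [1, Theorem 5.1], the $k$th iterate has objective gap at most $4\|\mathcal A\|^2/(k+1)^2$. Let $u$ be the pixel average of $1_E$. Poincaré's inequality gives $\|\mathcal A(1_E-u)\|\lesssim\|1_E-u\|_{H^{-1}}\lesssim1/N$. By (2.2), the iterate is therefore admissible for all $k,N\ge1/\varepsilon$. In particular, early stopping is unnecessary.

The following benchmark is proved in the appendix by standard testing arguments [17].

**Proposition 2.1.** *Let $s>1$, let $M$ be large enough in terms of $s$, and let $p\in\{1,2\}$. Every estimator $\tilde u$ satisfies*

$$\sup_{E\in\mathcal S^s(M)}\mathbb E\|\tilde u-1_E\|_p^p\gtrsim\begin{cases}\varepsilon^{s/(s+a)}&\text{for blur of order }a,\\ (\log\frac1\varepsilon)^{-s/2}&\text{for Gaussian blur.}\end{cases}$$

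By (2.3), $\|h\|^2\le\|h\|_1$. Hence a matching upper bound in $L^1$ also gives the minimax rate for the squared error, which determines the PSNR.

## 3 Approximate Dual Certificates

### 3.1 Preliminaries

Fix a smooth even function $\vartheta$ on $\mathbb R^2$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Let $\Delta_0$ be the Fourier multiplier $\vartheta(k)$, and for $j\ge1$ let $\Delta_j$ be the multiplier $\vartheta(2^{-j}k)-\vartheta(2^{1-j}k)$.

A *cutoff for $U$ at scale $2^{-j}$* is a smooth function $0\le\chi\le1$ that equals one on $U$, is supported within distance $2^{-j}$ of $U$, and satisfies $|\partial^\alpha\chi|\lesssim2^{j|\alpha|}$. Mollification provides one for every $U$.

For $E\in\mathcal P^s(M)$, let $V$ be the set of points where two of the $g_i$ vanish. Let $\Gamma$ be the union of $V$ and the set of points near which $1_E$ is not almost everywhere constant. Write

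$$d(x)=\operatorname{dist}(x,\Gamma),\qquad v(x)=\operatorname{dist}(x,V),$$

with the distance to the empty set defined as one. Thus $d\le v\le1$.

By (2.1) and the inverse function theorem, the points of $V$ are uniformly separated, and $\Gamma$ lies in boundedly many uniformly Lipschitz graphs. This gives the first of the following estimates. The second follows by summing over dyadic values of $v$:

$$|\{d\le\rho,\ v\le R\}|\lesssim\rho R,\qquad \int_{\{d\le\rho,\ v\le R\}}v^{-\mu}\lesssim\rho R^{1-\mu}\quad(0\le\mu<1). \tag{3.1}$$

### 3.2 A defining function

For the class $\mathcal P^s(M)$, fix a number $\beta$ with $1\le\beta<\min\{2,s\}$. For $\mathcal S^s(M)$, where $v\equiv1$, take $\beta=s$. In both cases put $\sigma=s-\beta$ and $n=\lceil s\rceil+1$.

**Lemma 3.1.** *There is a continuous function $\psi$ such that:*

*(a) $d\,v^{\beta-1}\lesssim e\psi\lesssim v^\beta$ almost everywhere.*

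*(b) $|\{|\psi|\le t\}|\lesssim t$ for all $t>0$.*

*(c) For all $j\ge0$ and all multi-indices $\alpha$,*

$$2^{-j|\alpha|}|\partial^\alpha\Delta_j\psi|\lesssim2^{-js}+2^{-jn}(v+2^{-j})^{\beta-n}\lesssim2^{-js}(v+2^{-j})^{-\sigma}.$$

**Proof:** We first define $\psi$ locally. On a disc of fixed radius about a point of $V$, the two functions vanishing there form a bi-Lipschitz chart $\Phi=(g_i,g_j)$, and the other functions do not vanish. In this chart, $E$ is a union $Q$ of closed quadrants, up to a null set. Choose a smooth function $\Theta$ on the unit circle that is positive inside $Q$, negative outside $Q$, and has simple zeros on $\partial Q$. Then

$$\Psi(y)=|y|^\beta\Theta(y/|y|)\quad\text{satisfies}\quad|\Psi(y)|\gtrsim|y|^{\beta-1}\operatorname{dist}(y,\partial Q\cup\{0\}).$$

Consequently $\Psi\circ\Phi$ satisfies (a) on a smaller disc of fixed radius.

Away from $V$, the curves $\{g_i=0\}$ are uniformly separated. Cover the rest of $\mathbb T$ by boundedly many discs on which $v\asymp1$ and whose doubles meet at most one curve. On each of them, one of the functions $\pm g_i$ or $\pm1$ satisfies (a). Glue the local functions with a nonnegative smooth partition of unity having bounded derivatives. This gives $\psi$ and proves (a).

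On $\{R/2<v\le R\}$, the inequality $|\psi|\le t$ forces $d\lesssim tR^{1-\beta}$. By (3.1), this happens on an area $O(tR^{2-\beta})$. Summing over dyadic $R\le1$ proves (b). If $v\equiv1$, only $R=1$ occurs.

For (c), regard $\psi$ as a periodic function on $\mathbb R^2$ and fix $x\notin V$. In the formula for $\psi$, replace each $g_i$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$, and call the result $\tilde\psi$. For a small constant $c$ and $|y-x|\le cv(x)$,

$$|\psi(y)-\tilde\psi(y)|\lesssim|y-x|^s,\qquad|\partial^\alpha\tilde\psi(y)|\lesssim v(x)^{\beta-|\alpha|}.$$

The first bound holds because $\Psi$ is Lipschitz on bounded sets. The second holds because $\Psi$ is homogeneous and its argument has modulus comparable to $v(x)$.

Let $p_x$ be the Taylor polynomial of $\tilde\psi$ of degree $n-1$ at $x$. Then

$$|\psi(y)-p_x(y)|\lesssim|y-x|^s+|y-x|^nv(x)^{\beta-n}. \tag{3.2}$$

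This remains true for $|y-x|>cv(x)$, because there the last term dominates both $|\psi(y)|$ and $|p_x(y)|$.

For $j\ge1$, the operator $2^{-j|\alpha|}\partial^\alpha\Delta_j$ is convolution with $4^jk_\alpha(2^j\cdot)$, where $k_\alpha$ is a Schwartz function all of whose moments vanish. If $v(x)\ge2^{-j}$, apply (3.2). Otherwise, use $|\psi(y)|\lesssim(2^{-j}+|y-x|)^\beta$. This proves the first inequality in (c), the case $j=0$ being immediate. The second follows from $n\ge s\ge\beta$. □

### 3.3 A multiscale certificate

The function $\psi$ need not lie in the range of $\mathcal A^*$. We keep each of its frequency components only where it is needed to preserve the sign. For an integer $J\ge0$, put

$$m=2^J,\qquad t=m^{-s},\qquad J'=\lfloor Js/\beta\rfloor,\qquad R_j=\begin{cases}1,&j\le J,\\2^{-(j-J)s/\sigma},&J<j\le J'.\end{cases}$$

If $\sigma=0$, then $J'=J$. In all cases $R_j\ge2^{-j}$.

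**Proposition 3.1.** *There are smooth functions $\varphi_0,\dots,\varphi_{J'}$, with sum $\varphi$, such that:*

*(a) For $p\in\{1,2\}$ with $p\sigma<1$,*

$$\|\partial^\alpha\varphi_j\|_p\lesssim2^{j(|\alpha|-s-1/p)}R_j^{1/p-\sigma}.$$

*(b) For every $u\in B$ and every measurable $0\le\zeta\le1$, the error $h=1_E-u$ satisfies*

$$\int\zeta\,(t+|\psi|)\,|h|\le4\langle\zeta\varphi,h\rangle+O(t^2).$$

**Proof:** Let $L$ be a large constant, chosen below. Let $\chi_j$ be a cutoff at scale $2^{-j}$ for $\{d\le L2^{-j},\ v\le R_j\}$, and set $\varphi_j=\chi_j\Delta_j\psi$. Its support lies in $\{d\le(L+1)2^{-j},\ v\le2R_j\}$. Part (a) follows from Lemma 3.1(c) and (3.1).

Since $\psi=\sum_j\Delta_j\psi$, the difference $|\psi(x)-\varphi(x)|$ is at most the sum of $|\Delta_j\psi(x)|$ over the following three sets of indices. We bound each sum by Lemma 3.1(c).

- The indices with $2^{-j}<d(x)/L$ contribute $O(L^{-s}d^sv^{-\sigma})$. As $d\le v$, this is $O(L^{-s}d\,v^{\beta-1})$. We fix $L$ so that it is at most $|\psi(x)|/2$.
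- The indices $j\le J'$ with $v(x)>R_j$ satisfy $2^{-js}<t\,v^\sigma$. They contribute $O(t)$.
- The indices $j>J'$ contribute $O(\sum_{j>J'}2^{-j\beta})=O(t)$.

Thus $e\varphi\ge|\psi|/2-Ct$ for a constant $C$. By (2.3),

$$(t+|\psi|)|h|-4\varphi h\le\big((1+4C)t-|\psi|\big)_+.$$

The right side has integral $O(t^2)$ by Lemma 3.1(b). Multiplying by $\zeta$ and integrating proves (b). □

## 4 Blur of Finite Order

### 4.1 Preliminaries

Let $\mathcal A$ have order $a$, and put $\nu=\lceil a\rceil$. By Parseval's identity, for every $j\ge0$,

$$|\langle f,h\rangle|\lesssim\|f\|_{H^a}\|\mathcal Ah\|,\qquad\|f\|_{H^a}\lesssim2^{ja}\sum_{|\alpha|\le\nu}2^{-j|\alpha|}\|\partial^\alpha f\|. \tag{4.1}$$

The fields $G_j=\Delta_jG$ and $N_j=\Delta_j\mathcal A^{-1}W$ are stationary Gaussian trigonometric polynomials of degree $O(2^j)$. Summing the variances of their coefficients gives

$$\mathbb E|\partial^\alpha G_j(x)|^2\lesssim2^{2j(1-a+|\alpha|)},\qquad\mathbb E|N_j(x)|^2\lesssim2^{2j(1+a)}. \tag{4.2}$$

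The second estimate is two-sided for large $j$.

By Bernstein's inequality, the supremum of each field is controlled by its values at $O(4^j)$ grid points. A union bound then shows that

$$Z=\sup_{j\ge0}\frac{2^{-j(1-a)}\|G_j\|_\infty+2^{-j(1+a)}\|N_j\|_\infty}{\sqrt{j+1}}\quad\text{satisfies}\quad\mathbb EZ<\infty. \tag{4.3}$$

In particular, $\sum_jG_j$ converges uniformly to $G$ almost surely.

### 4.2 The minimax rate

The next lemma is the main step. It shows that the box prevents the estimator from exploiting fine-scale noise away from the edges.

**Lemma 4.1.** *Let $m=2^J$ and $t=m^{-s}$. There are nonnegative random variables $Z_1,Z_2$ with $\mathbb EZ_1^2+\mathbb EZ_2\lesssim1$ such that, simultaneously for all $u\in B$ and $h=1_E-u$,*

$$|\langle G,h\rangle|\le Z_1\sqrt m\,\|\mathcal Ah\|+m^{1-a}\Big(\frac1t\int|\psi||h|+tZ_2\Big).$$

**Proof:** Let $\theta_j$ be a cutoff for $\{d\le2^{-j}\}$ at scale $2^{-j}$, and write

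$$G=\sum_{j\le J}\theta_jG_j+H.$$

The support of $\theta_j$ has area $O(2^{-j})$. Hence (4.1) and (4.2) give

$$\mathbb E\|\theta_jG_j\|_{H^a}^2\lesssim2^{2ja}\,2^{-j}\,2^{2j(1-a)}=2^j. \tag{4.4}$$

Split $\mathbb T$ into the layers $D_l=\{2^{-l-1}<d\le2^{-l}\}$, $0\le l<J$, and $D_J=\{d\le2^{-J}\}$. On $D_l$ we have $\theta_j=1$ for all $j\le l$. Therefore

$$|H|\le\sum_{j>l}|G_j|\quad\text{on }D_l. \tag{4.5}$$

*The layers with $l<J$.* Consider the dyadic squares $Q$ of side $2^{-l-4}$ that meet $D_l$. By (3.1), there are $O(2^l)$ of them. The tripled square $3Q$ misses $\Gamma$, so $e$ has a constant value $e_Q$ almost everywhere on it. Put $Y_Q=\sup_Q\sum_{j>l}|G_j|$.

On a square of side $2^{-j}$, the Sobolev embedding and (4.2) give $\mathbb E\sup|G_j|^4\lesssim2^{4j(1-a)}$. At most $4^{j-l}$ such squares cover $Q$. Since $a>\frac32$,

$$(\mathbb EY_Q^4)^{1/4}\lesssim\sum_{j>l}2^{(j-l)/2}\,2^{j(1-a)}\lesssim2^{l(1-a)}.$$

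Let $\chi_Q$ be a cutoff for $Q$ at scale $2^{-l-4}$, and define the random certificate

$$f_l=\sum_Qe_QY_Q\chi_Q.$$

By (4.5) and the sign relation (2.3),

$$\int_{D_l}|H||h|\le\sum_QY_Q\int\chi_Q|h|=\langle f_l,h\rangle.$$

The supports of the $\chi_Q$ have bounded overlap, so

$$\mathbb E\|f_l\|_{H^a}^2\lesssim2^l\,2^{2l(1-a)}\,2^{2l(a-1)}=2^l. \tag{4.6}$$

Let $Z_1$ be a sufficiently large constant multiple of

$$m^{-1/2}\Big(\sum_{j\le J}\|\theta_jG_j\|_{H^a}+\sum_{l<J}\|f_l\|_{H^a}\Big).$$

By (4.4) and (4.6), $\mathbb EZ_1^2\lesssim1$. By (4.1), the terms treated so far total at most $Z_1\sqrt m\,\|\mathcal Ah\|$.

*The innermost layer.* The field $Y=m^{a-1}\sum_{j>J}|G_j|$ is stationary, and $\mathbb EY(0)^2\lesssim1$. Since $|h|\le1$,

$$Y|h|\le t^{-1}|\psi||h|+Y\,1_{\{|\psi|<tY\}}.$$

Put $Z_2=t^{-1}\int Y\,1_{\{|\psi|<tY\}}$. Stationarity, Fubini's theorem and Lemma 3.1(b) give

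$$\mathbb EZ_2=t^{-1}\,\mathbb E\Big[Y(0)\,\big|\{x:|\psi(x)|<tY(0)\}\big|\Big]\lesssim\mathbb EY(0)^2\lesssim1.$$

Finally, $|H|\le m^{1-a}Y$ on $D_J$, which yields the remaining term. □

**Theorem 4.1.** *Let $\mathcal A$ have order $a$, and let $1<s<a-\frac12$. Every admissible estimator satisfies*

$$\sup_{E\in\mathcal S^s(M)}\mathbb E\|\hat u-1_E\|_1\lesssim\varepsilon^{s/(s+a)}.$$

*If also $s<2+\frac1{a-1}$, the same bound holds over $\mathcal P^s(M)$.*

**Proof:** The additional condition is equivalent to $s-2<s/(2a-1)$. It allows us to choose $\beta$ so that

$$\sigma<\frac s{2a-1}<\frac12.$$

For $\mathcal S^s(M)$ we have $\sigma=0$. Choose $m=2^J$ with $m^{-s-a}\asymp\varepsilon$, and put

$$r=m^{1/2-s-a}\asymp\varepsilon\sqrt m,\qquad h=1_E-\hat u,\qquad X=\|\mathcal Ah\|/r.$$

Proposition 3.1(a) and (4.1) give

$$\|\varphi_j\|_{H^a}\lesssim2^{j(a-s-1/2)}R_j^{1/2-\sigma}.$$

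These bounds increase geometrically up to $j=J$. After that they decrease with ratio $2^{a-1/2-s/(2\sigma)}<1$. Hence $\|\varphi\|_{H^a}\lesssim m^{a-s-1/2}=t^2/r$, and Proposition 3.1(b) yields

$$\int(t+|\psi|)|h|\lesssim t^2(1+X). \tag{4.7}$$

Insert (4.7) into Lemma 4.1. Since $m^{1-a}t=r\sqrt m$,

$$\varepsilon|\langle G,h\rangle|\lesssim r^2\big((1+Z_1)X+1+Z_2\big).$$

By (2.2), it follows that

$$X^2\lesssim(1+Z_1)X+1+Z_2+r^{-2}\big(F_0(\hat u)-F_0(1_E)\big)_+.$$

Absorb the linear term by Young's inequality and take expectations. Using (2.4) and $\varepsilon\lesssim r$, we obtain $\mathbb EX^2\lesssim1$. Now (4.7) gives $\mathbb E\|h\|_1\lesssim t\asymp\varepsilon^{s/(s+a)}$. □

In particular, the piecewise $C^2$ class $\mathcal P^2(M)$ is recovered at the minimax rate $\varepsilon^{2/(2+a)}$ for every $a>\frac52$.

### 4.3 Adaptive confidence sets

Fix $0<\gamma\le\frac1{10}$. A data-dependent set is *honest* if it contains $u_0$ with probability at least $1-\gamma$ for every $u_0\in B$. Put $z=\mathbb EZ/\gamma$, and intersect the box with multiscale constraints of the kind used in [4, 5]:

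$$\mathcal C=\Big\{u\in B:\ \|\Delta_j\mathcal A^{-1}b-\Delta_ju\|_\infty\le z\varepsilon\,2^{j(1+a)}\sqrt{j+1}\ \text{ for all }j\ge0\Big\}.$$

This set is convex and does not depend on $s$ or $M$. It is honest by (4.3) and Markov's inequality.

**Theorem 4.2.** *Let $\mathcal A$ have order $a$. Let $\mathcal E$ be one of the two image classes, and put*

$$s_*=a\ \text{ for }\mathcal E=\mathcal S^s(M),\qquad s_*=\min\Big\{a,\frac{2a}{a-1}\Big\}\ \text{ for }\mathcal E=\mathcal P^s(M).$$

*(a) Let $1<s<s_*$, and fix a smooth function $0\le\zeta\le1$. If $u_0\in B$ agrees on the support of $\zeta$ with $1_E$ for some $E\in\mathcal E$, then*

$$\mathbb E\sup_{u\in\mathcal C}\int\zeta\,|u-u_0|\lesssim\Big(\varepsilon\sqrt{\log(1/\varepsilon)}\Big)^{s/(s+a)},$$

*where the supremum over the empty set is zero.*

*(b) Let $s>1$, let $M$ be large enough in terms of $s$, and put $\bar s=\min\{s,s_*\}$. Every honest set $\mathcal C'$ satisfies*

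$$\sup_{E\in\mathcal E}\mathbb E\operatorname{diam}_{L^1}\mathcal C'\gtrsim\varepsilon^{\bar s/(\bar s+a)}.$$

With $\zeta=1$, part (a) bounds the diameter of $\mathcal C$. Other choices of $\zeta$ cover a black-and-white patch inside an arbitrary gray-level image. Part (b) shows that no honest set attains the rate in (a) for $s>s_*$.

**Proof:** Part (b) is proved in the appendix. For (a), the condition $s<s_*$ allows us to take $\sigma<s/a<1$. Choose $m=2^J$ with $m^{-s-a}\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. For $u\in\mathcal C$, the difference $h=u_0-u$ satisfies

$$\|\Delta_lh\|_\infty\le(z+Z)\,\varepsilon\,2^{l(1+a)}\sqrt{l+1}.$$

Proposition 3.1(a), applied with $p=1$ and $|\alpha|\le\nu+2$, gives

$$\|\Delta_l(\zeta\varphi_j)\|_1\lesssim2^{-j(s+1)}R_j^{1-\sigma}\min\{1,2^{(j-l)(\nu+2)}\}.$$

Since $\Delta_l\Delta_{l'}=0$ for $|l-l'|>1$, summing over $l$ yields

$$|\langle\zeta\varphi_j,h\rangle|\lesssim(z+Z)\,\varepsilon\sqrt{j+1}\;2^{j(a-s)}R_j^{1-\sigma}.$$

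The factors $2^{j(a-s)}R_j^{1-\sigma}$ increase geometrically up to $j=J$, and then decrease with ratio $2^{a-s/\sigma}<1$. Also $J'+1\lesssim\log(1/\varepsilon)$. Hence $|\langle\zeta\varphi,h\rangle|\lesssim(z+Z)t^2$.

As $\zeta h=\zeta(1_E-u)$, Proposition 3.1(b) gives $\int\zeta|h|\lesssim(1+z+Z)t$, uniformly over $u\in\mathcal C$. Taking expectations completes the proof. □

## 5 Gaussian Blur

For Gaussian blur, a crude bound on the noise suffices. We use a band-limited certificate, and damp it near the corners to reach the endpoint $s=2$.

**Theorem 5.1.** *Let $\mathcal A$ be Gaussian. Every admissible estimator satisfies*

$$\mathbb E\|\hat u-1_E\|_1\lesssim\big(\log(1/\varepsilon)\big)^{-s/2},$$

*uniformly over $\mathcal S^s(M)$ for each $s>1$, and uniformly over $\mathcal P^s(M)$ for each $1<s\le2$.*

**Proof:** We may assume that $\varepsilon$ is small. Apply Lemma 3.1, with $\beta=1$ for the class $\mathcal P^s(M)$. For both classes, $e\psi\gtrsim d$. Let $m=2^J$, $t=m^{-s}$ and $S=\sum_{j\le J}\Delta_j\psi$. Since $n\ge3$, Lemma 3.1(c) gives $|\psi-S|\lesssim\delta$, where

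$$\delta=t\ \text{ if }V=\emptyset,\qquad\delta=t+m^{-1}(1+mv)^{-2}\ \text{ otherwise}.$$

Define the trigonometric polynomials

$$w(x)=\frac1m+\prod_{p\in V}\left[1-\Big(\frac{\cos^2\pi(x_1-p_1)+\cos^2\pi(x_2-p_2)}2\Big)^m\right],\qquad P=\frac{wS}t.$$

Then $w\asymp\min\{1,m(v+1/m)^2\}$. The polynomial $P$ has degree $O(m)$, and $\|P\|_\infty\lesssim1/t$. We claim that

$$\int(1-eP)_+\lesssim t. \tag{5.1}$$

The integrand is $O(1+w\delta/t)$, and it vanishes unless $d\lesssim t/w+\delta$. Split $\mathbb T$ into regions on which $v+1/m\asymp R$, with $R\in[1/m,1]$ dyadic. On each region, $w$ and $\delta$ are constant up to bounded factors. By (3.1), its contribution is at most a constant times

$$R\Big(\frac tw+\frac{w\delta^2}t\Big).$$

If $V=\emptyset$, there is one region and this is $O(t)$. Otherwise the sum over $R$ is at most a constant times

$$\sum_R\Big(tR+\frac t{mR}+\frac1{t\,m^5R}\Big)\lesssim t+\frac{m^{-4}}t\lesssim t,$$

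where the last step uses $s\le2$. This proves (5.1).

Let $h=1_E-\hat u$. By (2.3) and (5.1), for some constant $C$,

$$\|h\|_1\le\langle P,h\rangle+\int(1-eP)_+\lesssim t^{-1}\exp(Cm^2)\|\mathcal Ah\|+t.$$

By (2.2) and (2.4), $\mathbb E\|\mathcal Ah\|^2\lesssim\varepsilon\,\mathbb E\|G\|_1+\varepsilon^2\lesssim\varepsilon$. Choose $m\asymp\sqrt{\log(1/\varepsilon)}$ with $\exp(Cm^2)\le\varepsilon^{-1/4}$. Then $\mathbb E\|h\|_1\lesssim\varepsilon^{1/4}/t+t\lesssim t$. □

## 6 Deblurring Without the Constraints

We now compare the constrained and unconstrained models, as the experiment in [1] does. In this section $E$ is a fixed simple polygon, constants may depend on $E$, and TV is isotropic. Without the box, a small $\lambda$ lets the noise through, while a large $\lambda$ rounds the corners. The next lemma quantifies the second effect.

**Lemma 6.1.** *If $\eta\in\partial\mathrm{TV}(u)$ and $\|\eta\|_\infty\le\Lambda$ with $\Lambda\ge1$, then $\|u-1_E\|_1\gtrsim\Lambda^{-2}$.*

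**Proof:** We have $\langle\eta,f\rangle\le\mathrm{TV}(f)$ for all $f$, with equality at $f=u$. In particular, $\eta$ has mean zero. By the coarea formula, almost every level set $U=\{u>y\}$ satisfies $\operatorname{Per}(U)=\int_U\eta$. Hence

$$\operatorname{Per}(U)\le\operatorname{Per}(U')+\Lambda|U\triangle U'|\quad\text{for all }U'. \tag{6.1}$$

Choose such a level $y\in(\frac14,\frac34)$. Then $|U\triangle E|\le4\|u-1_E\|_1$.

If the lemma fails, there are sets $U_i$ satisfying (6.1) with constants $\Lambda_i\ge1$ and $\Lambda_i^2|U_i\triangle E|\to0$. Choose $\rho_i$ with $\Lambda_i\rho_i\to0$ and $|U_i\triangle E|/\rho_i^2\to0$. Dilate by $1/\rho_i$ about a vertex of $E$. The dilated sets converge in $L^1_{\rm loc}$ to a wedge whose angle differs from $\pi$, and they satisfy (6.1) locally with constants tending to zero.

For a fixed constant, the local form of (6.1) is preserved under $L^1_{\rm loc}$ limits [10, Theorem 21.14]. The wedge thus satisfies it with every positive constant, and so minimizes perimeter locally. This is false, since replacing its tip by a chord shortens the boundary. □

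**Theorem 6.1.** *Let $\mathcal A$ have order $a$. With probability tending to one as $\varepsilon\to0$, simultaneously for all $\lambda>0$, every minimizer $u_\lambda$ of $F_\lambda$ over $L^2(\mathbb T)$ satisfies*

$$\|u_\lambda-1_E\|_1\gtrsim\varepsilon^{(4a+2)/(2a^2+5a+1)}.$$

**Proof:** Put $h=1_E-u_\lambda$. The optimality condition is

$$\lambda\eta=\mathcal A^*\mathcal Ah+\varepsilon G,\qquad\eta\in\partial\mathrm{TV}(u_\lambda). \tag{6.2}$$

Testing $\eta$ against translates of the kernel of $\Delta_j$ gives $\|\Delta_j\eta\|_\infty\lesssim2^j$. Choose powers of two $\Lambda$ and $m=2^J$ with

$$\Lambda\asymp\varepsilon^{-(2a+1)/(2a^2+5a+1)},\qquad m\asymp\Lambda^{(2a-1)/(2a+1)}.$$

Then $\varepsilon m^{a+1}\asymp\Lambda^{-2}$ and $\varepsilon m^{-a}\asymp\Lambda^{-2a-1}$. We must show that $\|h\|_1\gtrsim\Lambda^{-2}$.

The variable $\|N_J\|_1$ has mean of order $m^{a+1}$. It is an $O(m^a)$-Lipschitz function of $W$, so its variance is $O(m^{2a})$ by the Gaussian Poincaré inequality. Thus, with probability tending to one, $\|N_J\|_1\gtrsim m^{a+1}$ and $Z\le\log(1/\varepsilon)$. We work on this event.

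Applying $\Delta_J(\mathcal A^*\mathcal A)^{-1}$ to (6.2) gives

$$\varepsilon\|N_J\|_1\le\|\Delta_Jh\|_1+\lambda\|(\mathcal A^*\mathcal A)^{-1}\Delta_J\eta\|\lesssim\|h\|_1+\lambda m^{2a+1}.$$

If $\lambda\le c\,\varepsilon m^{-a}$ for a small constant $c$, it follows that $\|h\|_1\gtrsim\varepsilon m^{a+1}\asymp\Lambda^{-2}$.

Now let $\lambda>c\,\varepsilon m^{-a}$. We may assume $\|h\|_1\le\Lambda^{-2}$. Summing Fourier coefficients gives $\|\Delta_j\mathcal A^*\mathcal Ah\|_\infty\lesssim2^{j(2-2a)}\|h\|_1$. Use the bound $\|\Delta_j\eta\|_\infty\lesssim2^j$ for $2^j\le\Lambda$, and use (6.2) and (4.3) for $2^j>\Lambda$. This yields

$$\|\eta\|_\infty\lesssim\Lambda+\frac{\Lambda^{-2a}+\varepsilon Z\Lambda^{1-a}\sqrt{\log\Lambda}}\lambda\lesssim\Lambda\Big(1+(m/\Lambda)^aZ\sqrt{\log\Lambda}\Big)\lesssim\Lambda.$$

Lemma 6.1 completes the proof. □

For $a\ge3$, Theorem 4.1 applies to a polygon with every $1<s<2+\frac1{a-1}$. The constrained estimator therefore has expected error $O(\varepsilon^\theta)$ for every $\theta<\frac{2a-1}{a^2+a-1}$. This exceeds the exponent in Theorem 6.1, since

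$$\frac{2a-1}{a^2+a-1}-\frac{4a+2}{2a^2+5a+1}=\frac{2a^2-a+1}{(a^2+a-1)(2a^2+5a+1)}>0.$$

For $a=3$ the two exponents are $5/11$ and $7/17$. This comparison concerns the $L^1$ error of the minimizers themselves.

## 7 Summary

For black-and-white images, and in the ranges of Theorems 4.1 and 5.1, the box constraint alone yields the minimax deblurring rate and adapts to the unknown smoothness of the edges. The estimator can be computed by MFISTA with no inner iterations. For blur of finite order, the box also yields honest confidence sets that adapt up to a sharp threshold. For $a\ge3$, it gives a polynomial $L^1$ advantage over unconstrained isotropic TV on polygons. We have not determined whether the ranges for least squares are the largest possible, and we have not treated transfer functions with zeros.

## A Appendix – The Lower Bounds

If $\|\mathcal A(u-u')\|\le\varepsilon/4$, the laws of $b$ under $u$ and $u'$ are at total variation distance at most $1/10$. We also use the estimate

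$$\sum_{k\in\mathbb Z^2}(1+|k|)^{-2a}\min\{1,\rho|k|\}^{2\nu}\lesssim\rho^{2a-2}\qquad(0<\rho\le1). \tag{A.1}$$

For a periodic function $f$ with $\|f\|_{C^s}\le1$, the strip

$$E_f=\{x:\sin2\pi(x_2-f(x_1))>0\}$$

belongs to $\mathcal S^s(M)$ once $M$ is large enough.

**Proof of Proposition 2.1.** Suppose first that $\mathcal A$ has order $a$. Let $m=\lceil\varepsilon^{-1/(s+a)}\rceil$, $t=m^{-s}$ and $L=2^\nu$. Define the Prouhet–Thue–Morse signs $\kappa_l\in\{\pm1\}$ by

$$\sum_{l=0}^{L-1}\kappa_ly^l=\prod_{i=0}^{\nu-1}\big(1-y^{2^i}\big).$$

Fix a nonzero function $0\le\theta\in C_c^\infty(0,1)$ and a small constant $c$. For $\omega\in\{\pm1\}^m$, let $u_\omega$ be the indicator of $E_{f_\omega}$, where

$$f_\omega(x_1)=ct\sum_{i=0}^{m-1}\omega_i\sum_{l=0}^{L-1}\kappa_l\,\theta(Lmx_1-Li-l).$$

Flipping $\omega_i$ changes the image only in the column $i/m\le x_1<(i+1)/m$. The change has the form

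$$h(x)=\sum_l\kappa_l\,h_0\big(x_1-l/(Lm),\,x_2\big),\qquad\|h_0\|_1\asymp ct/m,$$

with disjointly supported summands. The polynomial above has a zero of order $\nu$ at $y=1$. Therefore $|\hat h(k)|\lesssim(ct/m)\min\{1,|k|/m\}^\nu$. By (A.1), $\|\mathcal Ah\|\lesssim ct\,m^{-a}$, so $\|\mathcal Ah\|\le\varepsilon/4$ for small $c$.

Take $\omega$ uniformly at random. Every guess of $\omega_i$ based on $b$, including a randomized one, is then wrong with probability at least $2/5$. Given $\tilde u$, guess the sign whose image is closer to $\tilde u$ in $L^p$ on column $i$. A wrong guess implies a loss of order at least $t/m$ on that column. Summing over the columns gives a risk of order at least $t$.

For Gaussian blur, take $f_\pm=\pm cm^{-s}\sin2\pi mx_1$. The two indicators are $1/m$-periodic in $x_1$ and differ by a translation in $x_1$. Their Fourier coefficients thus agree for $|k_1|<m$, and their blurred images are within $\exp(-\tau m^2)$ of each other. This is at most $\varepsilon/4$ for a suitable integer $m\asymp\sqrt{\log(1/\varepsilon)}$. The sets differ on an area of order $m^{-s}$, and the same testing argument applies. □

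**Proof of Theorem 4.2(b).** We prove three lower bounds.

*The bound $\varepsilon^{s/(s+a)}$.* In the finite-order construction above, let $\omega'$ be a conditionally independent copy of $\omega$ given $b$. The two vectors differ in at least $2m/5$ coordinates on average. Hence they differ in at least $m/10$ coordinates with probability at least $1/3$. Since $(\omega',b)$ has the same law as $(\omega,b)$, an honest set contains both $u_\omega$ and $u_{\omega'}$ with probability at least $4/5$. Its diameter is therefore of order at least $t$ with probability at least $2/15$.

For the other two bounds, suppose that $u_1\in B$ and $\|\mathcal A(u_1-1_E)\|\le\varepsilon/4$. Under $1_E$, an honest set contains both images with probability at least $7/10$. Its expected diameter is then at least $\frac7{10}\|u_1-1_E\|_1$.

*The bound $\varepsilon^{1/2}$.* Let $E$ be the straight strip $E_0$, and let $u_1$ be the average of the two vertical translates of $1_E$ by $\pm\rho$, with $\rho$ small. Then $\|u_1-1_E\|_1=2\rho$. The Fourier coefficients of the difference vanish for $k_1\ne0$, and are $O(\rho^2|k_2|)$ for $k_1=0$. Since $a>\frac32$, we get $\|\mathcal A(u_1-1_E)\|\lesssim\rho^2$. Take $\rho$ to be a small multiple of $\sqrt\varepsilon$.

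*The bound $\varepsilon^{2/(a+1)}$ for $\mathcal P^s(M)$.* Consider the bounded functions on $[-1,1]^2$ that are nonnegative in the first quadrant and nonpositive elsewhere. Their vectors of moments of order less than $\nu$ form a convex cone. We claim that this cone is the whole space.

Otherwise, separation gives a nonzero polynomial with the same sign pattern. Write it as $x_2^lq(x)$ with $q(x_1,0)\not\equiv0$. Crossing the positive $x_1$-axis forces $l$ to be odd, while crossing the negative $x_1$-axis forces $l$ to be even. This contradiction proves the claim.

Add to any nonzero function with this sign pattern another one with the opposite moments, and normalize. We obtain $H\ne0$ with this sign pattern, with $|H|\le1$, and with all moments of order less than $\nu$ equal to zero. Extend $H$ by zero.

Let $E=[0,\frac14]^2$ and $u_1=1_E-H(\cdot/\rho)$. For small $\rho$, we have $u_1\in B$ and $\|u_1-1_E\|_1\asymp\rho^2$. The Fourier coefficients of the difference are $O(\rho^2\min\{1,\rho|k|\}^\nu)$. By (A.1), $\|\mathcal A(u_1-1_E)\|\lesssim\rho^{a+1}$. Take $\rho$ to be a small multiple of $\varepsilon^{1/(a+1)}$.

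The exponent $s/(s+a)$ equals $1/2$ at $s=a$, and equals $2/(a+1)$ at $s=2a/(a-1)$. The three bounds together prove (b). □
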